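# On the Complexity of Learning a Multi-Threshold Gate from Bare Counterexamples

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.**

We ask whether a gate with $d$ inputs from $\{1,\dots,n\}$ and $s$ thresholds can be learned in polynomial time if a counterexample reveals only that the hypothesis is wrong at that point. Maass and Turán ruled this out for learners whose hypotheses are again such gates. We show that with more general hypotheses it is possible for every fixed $s$. The algorithm is deterministic, needs no margin, and uses $O(d^{2s}\log(dn))$ counterexamples.

The algorithm linearizes the problem with $\binom{d+2s-1}{d}$ features. We prove that this is exactly the least possible number of analytic features. Under an established conjecture about local pseudorandom generators, every polynomial time learner needs $d^{\Omega(s)}$ counterexamples.

As an application we obtain a natural problem of on-line classification with bandit feedback that is easy for randomized algorithms but, under cryptographic assumptions, infeasible for deterministic ones.

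## 1. Introduction.

A multi-threshold gate with weights $w\in\mathbf R^d$ and thresholds $t_1\le\dots\le t_s$ computes on $X:=\{1,\dots,n\}^d$, $n\ge 2$, the function
$$f(x)=|\{j \mid w\cdot x\ge t_j\}|.$$
Following Maass and Turán [MT1] we denote the class of these functions by $\mathcal F_{n,d,s}$. It is also the usual linear model for ordinal regression [CS].

We study this class in the model of equivalence queries [A]. A target $f_T$ is hidden from the learner, who submits hypotheses $h:X\to\{0,\dots,s\}$ until one of them equals $f_T$. Each incorrect hypothesis is answered by some $x$ with $h(x)\ne f_T(x)$. If nothing else is disclosed, we call $x$ a "bare counterexample".

It is shown in [MT1] that $\mathcal F_{n,d,s}$ is learnable in polynomial time if each counterexample comes with the sign of $f_T(x)-h(x)$, and that polynomially many bare counterexamples do not suffice. The second statement concerns hypotheses from $\mathcal F_{n,d,s}$. We admit any hypothesis that is given as a Boolean circuit, and we charge the learner for writing it down.

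Lack of information is then no obstacle. If $h$ is the plurality vote of the remaining candidates, a bare counterexample eliminates at least a fraction $1/(s+1)$ of them. So the number of counterexamples is
$$O(s\log|\mathcal F_{n,d,s}|)=O\big(s(d+s)(d\log n+\log s)\big).$$
But this vote ranges over exponentially many gates, and convex programming does not seem to apply. For $0<j<s$ the statement $f_T(x)\ne j$ means "$w\cdot x<t_j$ or $w\cdot x\ge t_{j+1}$". Hence each counterexample may split every convex piece of the set of candidates in two. This leads to our question, which is nontrivial already for $s=2$:

*Can a multi-threshold gate be learned from bare counterexamples in polynomial time?*

Learning from bare counterexamples is equivalent to deterministic on-line prediction with "weak reinforcement" [AuL], now usually called bandit feedback. The optimal number of errors is well understood when computation is free [AuL], [DH], [FHMM]. The efficient algorithms for linear classifiers in [KST], [FK] and [BPSTWZ] rely on random guesses. Closest to our question is the work of Beygelzimer et al. [BPSTWZ]. For $K$ classes and margin $\gamma$ they achieve $O(K/\gamma^2)$ expected errors if each class is separated from the rest by one hyperplane. For general linear classifiers with fixed $K$ their bound is quasi-polynomial in $1/\gamma$. Both algorithms depend on guesses that turn out to be right, and a learner who receives only counterexamples never hears of these. To our knowledge no deterministic polynomial time algorithm was known even for $\mathcal F_{2,d,2}$.

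In section 2 we give such an algorithm for every fixed $s$ (Theorem 1). It rests on a change of parameters that turns the disjunction above into a single linear inequality. In section 3 we determine the exact number of analytic features that such a linearization requires (Theorem 2). In section 4 we show, under cryptographic assumptions, that the exponent has to grow with $s$ for all efficient learners (Theorems 3 and 4). In section 5 we deduce that randomization cannot be removed from efficient bandit classification, although without a time bound it saves at most a factor $O(K\log K)$ in the number of errors (see [AuL], [FHMM]).

## 2. A Learning Algorithm for Bare Counterexamples.

The algorithm does not need parallel hyperplanes. Let $\mathcal G_{n,d,s}$ consist of all functions
$$f(x)=|\{j\mid a_j(x)\ge0\}|,$$
where $a_1,\dots,a_s$ are affine functions with $a_1(x)\ge\dots\ge a_s(x)$ for all $x\in X$. The choice $a_j(x)=w\cdot x-t_j$ shows that $\mathcal F_{n,d,s}\subseteq\mathcal G_{n,d,s}$.

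**Theorem 1.** There is a deterministic algorithm that learns every $f_T\in\mathcal G_{n,d,s}$ from
$$O\Big(s^3d\binom{d+2s-1}{d}\log(sdn)\Big)$$
bare counterexamples. Its total computation time is polynomial in this bound.

**Remarks.**

1. For fixed $s$ the bound is $O(d^{2s}\log(dn))$. For $s=1$ this is the bound of [MT2] for an ordinary threshold gate. For fixed $d$ the bound is polynomial in $s$ and $\log n$.
2. The theorem extends to non-monotone gates $\pi\circ f_T$, where $\pi$ is any known table of output values. Indeed a counterexample to $\pi\circ h$ is also a counterexample to $h$.

**Proof of Theorem 1.** We use Vaidya's cutting plane method [V], which was applied to threshold gates in [MT2], in the following form.

**Fact.** There is a deterministic procedure CUT$(N,L)$ that maintains a vector $v\in\mathbf Q^N$. It accepts as input any $z\in\mathbf Z^N$ with $\|z\|_\infty\le2^L$ and $v\cdot z\le0$, and then replaces $v$. Suppose that some $v^*\in\mathbf Z^N$ with $\|v^*\|_\infty\le2^L$ satisfies $v^*\cdot z>0$ for all inputs $z$. Then there are at most $O(N(L+\log N))$ inputs, and the total time is polynomial in $N$ and $L$.

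(Each input separates $v$ from the cube with center $v^*$ and radius $2^{-L}/(2N)$. So the inputs act as a separation oracle for this cube.)

We first bound the size of the parameters in the standard way.

**Lemma 1.** Let $r:=s(d+1)$. For each $f\in\mathcal G_{n,d,s}$ there are affine functions $a_1,\dots,a_s$ with integer coefficients of absolute value at most $(rn)^r$ such that for all $x\in X$
$$a_j(x)\ge1\ \ (j\le f(x)),\qquad -a_j(x)\ge1\ \ (j>f(x)),\qquad a_j(x)-a_{j+1}(x)\ge1\ \ (j<s).$$

**Proof of Lemma 1.** Take any affine functions that define $f$, and add $(s+1-j)\varepsilon$ to the $j$-th one. For small $\varepsilon>0$ all left-hand sides become positive. After scaling we have a real solution.

The system has $r$ unknowns and integer coefficients of absolute value at most $n$. By Cramer's rule a minimal face of its solution set contains a point whose coordinates are fractions with a common positive integer denominator and with numerators bounded by $r!\,n^r$. Multiplication by the denominator preserves the inequalities. □

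The value $f(x)$ is the place where the decreasing sequence $a_1(x),\dots,a_s(x)$ changes sign. The idea is to pass to reciprocals, which turns the sign change into the only descent of an otherwise increasing sequence.

**Lemma 2.** Let $a_1>\dots>a_s$ be nonzero reals, exactly $k$ of which are positive. Put $q_0:=q_{s+1}:=0$ and
$$q_j:=a_j\prod_{i\ne j}a_i^2\qquad(1\le j\le s).$$
Then $q_j<q_{j+1}$ for all $j\in\{0,\dots,s\}$ with $j\ne k$.

**Proof of Lemma 2.** We have $q_j=B/a_j$ with $B:=\prod_i a_i^2>0$. Moreover
$$0<\frac1{a_1}<\dots<\frac1{a_k}\qquad\text{and}\qquad\frac1{a_{k+1}}<\dots<\frac1{a_s}<0.$$
The first chain gives the claim for $j<k$, and the second for $j>k$. □

Now choose $a_1,\dots,a_s$ for $f_T$ by Lemma 1, and form $q_1,\dots,q_s$ as in Lemma 2. These are integer polynomials in $x$ of degree at most $2s-1$, and for $x\in X$
$$f_T(x)\ne j\quad\Longrightarrow\quad q_{j+1}(x)-q_j(x)>0.\tag{1}$$
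Let $v^*$ list all their coefficients. It has $N:=s\binom{d+2s-1}{d}$ entries, each of absolute value at most $((d+1)(rn)^r)^{2s-1}$. This number is at most $2^L$ for an $L=O(s^2d\log(sdn))$ that does not depend on $f_T$.

The learner runs CUT$(N,L)$. It reads the current vector $v$ as the coefficients of polynomials $g_1,\dots,g_s$, puts $g_0:=g_{s+1}:=0$, and submits
$$h(x):=\min\{j\in\{0,\dots,s\}\mid g_j(x)\ge g_{j+1}(x)\}.$$
The $g_j$ need not come from any gate. Nevertheless $h$ is defined everywhere, because a sequence that begins and ends with $0$ cannot increase at every step. A circuit for $h$ can be written down in time polynomial in $N$ and $L$.

Let $x$ be a counterexample and $j:=h(x)$. Let $z$ be the coefficient vector of the linear map $v\mapsto g_{j+1}(x)-g_j(x)$. Its entries are $0$ or, up to sign, monomials in $x$. So the learner can compute $z$, and $\|z\|_\infty\le n^{2s-1}\le2^L$. The definition of $h$ gives $v\cdot z\le0$, and (1) gives $v^*\cdot z>0$. The learner passes $z$ to CUT.

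By the Fact this happens at most $O(N(L+\log N))=O(NL)$ times. □

**Remarks.**

1. With a margin one gets a bound that is independent of $d$. Suppose that $a_j(x)=v_j\cdot x$ with $\|v_j\|_2\le1$, and that all inputs satisfy $\|x\|_2\le1$, $|a_j(x)|\ge\gamma$ and $a_j(x)-a_{j+1}(x)\ge\gamma$. Start with all $g_j=0$. After a counterexample $x$ with $h(x)=j$, add $y\mapsto(x\cdot y)^{2s-1}$ to $g_{j+1}$ and subtract it from $g_j$, keeping $g_0=g_{s+1}=0$.

   This is the perceptron rule on $s$-tuples of tensors. The target has norm at most $\sqrt s$, and each update has norm at most $\sqrt2$. The difference in (1) is a product of $2s-1$ factors of absolute value at least $\gamma$. By the perceptron convergence theorem [MP] there are at most $2s\gamma^{-(4s-2)}$ counterexamples.
2. Several ingredients have relatives elsewhere. Linearization has been used for disequations and for equations with bounded errors over finite fields [FIMSS], [AG]. Denominators are cleared by squares in [BRS]. For parallel hyperplanes the $q_j$ are, up to scaling, basis polynomials of Hermite interpolation at the thresholds.

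## 3. The Number of Features Needed for a Linearization.

**Definition.** An *exclusion scheme* for $f:X\to\{0,\dots,s\}$ is a tuple of functions $p_0,\dots,p_s:X\to\mathbf R$ with $\sum_jp_j=0$ such that $p_j(x)>0$ whenever $f(x)\ne j$.

Up to sign this is the form of separation behind the multicategory support vector machines of [LLW]. Scores with sum zero are also used for bandit problems in [FK]. By (1) every multi-threshold gate has the polynomial exclusion scheme $p_j=q_{j+1}-q_j$.

Such schemes are forced on any reduction of the kind used in section 2. Suppose that vectors $v_f$ and $z_{x,j}$ satisfy $v_f\cdot z_{x,j}>0$ whenever $f\in\mathcal F_{n,d,s}$ and $f(x)\neq j$. Suppose also that for all $v$ and $x$ there is a $j$ with $v\cdot z_{x,j}\le0$. Gordan's theorem gives $\sum_j\lambda_{x,j}z_{x,j}=0$ with nonnegative coefficients that are not all zero. No coefficient vanishes, since all constant functions belong to $\mathcal F_{n,d,s}$. Thus $p_j(x):=\lambda_{x,j}\,v_f\cdot z_{x,j}$ is an exclusion scheme for $f$.

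One might hope to improve Theorem 1 by a lower degree, or by other features such as exponentials or sigmoids. The next result shows that not even one feature can be saved in this way.

**Theorem 2.** Let $V$ be a finite-dimensional space of real analytic functions on a connected open neighborhood of $[0,1]^d$. Assume that for every $n$, every $f\in\mathcal F_{n,d,s}$ has an exclusion scheme of the form $x\mapsto p_j(x/n)$ with $p_0,\dots,p_s\in V$. Then
$$\dim V\ge\binom{d+2s-1}{d}.$$
The polynomials of degree at most $2s-1$ attain this bound.

**Proof.** The last claim follows from (1). For the lower bound put $m:=2s-1$, and translate coordinates so that the open cube becomes $U:=(-\frac12,\frac12)^d$. Fix a norm on $V$. Convergence in $V$ implies uniform convergence on $U$ of each derivative.

For $y=(y',y_d)\in U$ let $\eta:=(y',1)\in\mathbf R^d$. For $\theta\in\mathbf R^d$ with $\|\theta\|_1<\frac14$ let
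$$u_\theta(y):=y_d-\theta\cdot\eta.$$
Let $V_\theta$ be the space of all $g\in V$ for which $g,\partial_dg,\dots,\partial_d^{m-1}g$ vanish on $\{y\in U\mid u_\theta(y)=0\}$.

*Step I. We show that $V_\theta\ne\{0\}$.*

Fix $0<\varepsilon<\frac1{4s}$, and consider the gate that compares $u_\theta$ with the thresholds $\varepsilon,2\varepsilon,\dots,s\varepsilon$. Let $U_j$ be the interior of the part of $U$ where its value is $j$. Each $U_j$ is nonempty.

For each $n$ take an exclusion scheme for this gate on the $n$-th grid. After replacing $p_s$ by $-\sum_{j<s}p_j$ we may assume that the sum is zero in $V$. Scale so that $\sum_j\|p_j\|=1$, and pass to a limit along a subsequence. Since the grids become dense, we obtain $p_0,\dots,p_s\in V$, not all zero, with
$$\sum_jp_j=0,\qquad p_j\ge0\ \text{ on }U_i\text{ for all }i\ne j.\tag{2}$$
Here $p_0\ne0$. Otherwise (2) would force every $p_j$ to vanish on $U_0$, and hence everywhere by analyticity.

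A point of $U$ with $u_\theta=i\varepsilon$, $1\le i\le s$, lies in the closures of both $U_{i-1}$ and $U_i$. So all $p_j$ are nonnegative there, and therefore all are zero there. Furthermore $p_0\ge0$ wherever $u_\theta\ge\varepsilon$. Thus on each line through $U$ in direction $y_d$, the function $p_0$ has a zero at $u_\theta=\varepsilon$ and zeros of multiplicity at least two at $u_\theta=2\varepsilon,\dots,s\varepsilon$. This makes $m$ zeros. By Rolle's theorem each of $p_0,\partial_dp_0,\dots,\partial_d^{m-1}p_0$ has a zero on this line with $\varepsilon\le u_\theta\le s\varepsilon$.

Now let $\varepsilon\to0$. Any limit point of $p_0/\|p_0\|$ is a nonzero element of $V_\theta$.

*Step II. We choose such an element analytically in $\theta$.*

The space $V_\theta$ is the common kernel of the functionals $g\mapsto\partial_d^ig(y',\theta\cdot\eta)$, indexed by $i<m$ and $y'$. Each of them depends analytically on $\theta$. Take a parameter at which their span has maximal dimension, and select a basis among them there. On a small ball $\Theta$ around this parameter the selected functionals stay independent, so by maximality they still span the others. Cramer's rule now gives an analytic map $\theta\mapsto g_\theta\in V_\theta\setminus\{0\}$, after shrinking $\Theta$ if necessary.

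*Step III. We differentiate with respect to $\theta$.*

For $\theta\in\Theta$ and $|u|<\frac14$ put $\Phi(\theta,y',u):=g_\theta(y',u+\theta\cdot\eta)$. This analytic function is not identically zero. So $\Phi=u^\mu\Psi$, where $\Psi$ is analytic and $\Psi(\theta,y',0)$ is not identically zero. Since $g_\theta\in V_\theta$, we have $\mu\ge m$. Fix $\theta^0$ such that $\psi(y'):=\Psi(\theta^0,y',0)$ is not identically zero.

For each multi-index $\alpha\in\mathbf N^d$ with $|\alpha|\le m$ let $G_\alpha$ be the derivative $\partial_\theta^\alpha g_\theta$ at $\theta^0$. It belongs to $V$. We have $g_\theta(y)=u_\theta(y)^\mu\,\Psi(\theta,y',u_\theta(y))$. Hence, for fixed $y'$ and $u:=u_{\theta^0}(y)\to0$,
$$G_\alpha(y)=(-1)^{|\alpha|}\frac{\mu!}{(\mu-|\alpha|)!}\,\eta^\alpha\,\psi(y')\,u^{\mu-|\alpha|}+O\big(|u|^{\mu-|\alpha|+1}\big).$$

Suppose that $\sum_\alpha c_\alpha G_\alpha=0$ is a nontrivial relation, and let $i$ be the largest $|\alpha|$ with $c_\alpha\ne0$. Dividing by $u^{\mu-i}$ and letting $u\to0$ gives
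$$\psi(y')\sum_{|\alpha|=i}c_\alpha\eta^\alpha=0.$$
The $\eta^\alpha$ with $|\alpha|=i$ are distinct monomials in $y'$, and $\psi\ne0$ on a nonempty open set. So all these $c_\alpha$ vanish, a contradiction. Thus the $\binom{d+m}{d}$ functions $G_\alpha$ are linearly independent. □

**Remarks.**

1. A weaker bound holds for arbitrary features, even for $n=2$. In an exclusion scheme, $\sum_{j\text{ even}}p_j$ is positive where $f$ is odd and negative where $f$ is even. Taking for $f$ the sum of $s\le d$ Boolean variables, we see that the feature space sign-represents all parities of $s$ variables. These are orthogonal, so by Forster's theorem [F] its dimension is at least $\binom ds^{1/2}$.
2. The method does not extend to all linear classifiers. For three sectors of $120^\circ$ in the plane, (2) has no nonzero analytic solution. As in Step I we would have $p_0\neq0$, so $p_0$ would vanish to odd order along a boundary ray of its sector. It would then also change sign across the opposite ray, which lies inside another sector. This type of argument goes back to [MP].

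## 4. Lower Bounds for Polynomial Time Learning Algorithms.

A lower bound for all efficient learners needs an assumption. If P = PSPACE, then the plurality vote over the integer parameters of Lemma 1 can be computed in polynomial time. We use two assumptions that are common in cryptography. The reductions follow the pattern of [DV] and [KS]; see also [T]. In this section we identify $\{1,2\}^d$ with $\{0,1\}^d$.

The first assumption concerns Goldreich's generator [G]. Fix a predicate $P:\{0,1\}^k\to\{0,1\}$ and a constant $c>1$. Choose $\sigma\in\{0,1\}^\ell$ uniformly. Choose $\lceil\ell^c\rceil$ independent uniform $k$-tuples $S$ of distinct indices from $\{1,\dots,\ell\}$, and label each with $P(\sigma_S)$. We call $P$ *$c$-secure* if no randomized polynomial time test distinguishes these labeled tuples from tuples with independent fair labels, with advantage at least $\frac12$ for all large $\ell$.

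**(G)** For every $c>1$ there is a $c$-secure predicate.

This follows from the assumption used by Daniely and Vardi [DV]. The standard candidate is XOR-MAJ$_{k_1,k_2}$, the sum modulo 2 of $k_1$ bits and of the majority of $k_2$ further bits. The usual quantitative conjecture for it implies the following.

**(G′)** There is a $\delta>0$ such that for all large $k_1$, some XOR-MAJ$_{k_1,k_2}$ is $\delta k_1$-secure.

Applebaum and Lovett [ApL] proposed this predicate and proved such a bound against linear and algebraic attacks; see also [AR].

**Theorem 3.** Let $P$ be a $c$-secure predicate of $k$ bits. Put $s_P:=k_1+1$ if $P$ is XOR-MAJ$_{k_1,k_2}$, and $s_P:=2^k-1$ otherwise. If $s=s(d)\ge s_P$ for all large $d$, then no algorithm learns $\mathcal F_{2,d,s}$ in time polynomial in $d$ from $o(d^c)$ bare counterexamples.

**Remarks.**

1. Under (G) there is therefore no polynomial time learner as soon as $s(d)\to\infty$, however slowly.
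2. Under (G′), Theorems 1 and 3 show that for large fixed $s$ the best polynomial time learner needs $d^{\Theta(s)}$ counterexamples. Without a time bound $O(d^2)$ suffice. We do not determine the constant in the exponent.

**Proof of Theorem 3.** A learner yields a statistical test.

**Lemma 3.** Assume that $A$ learns $\mathcal F_{2,d,s}$ in time $\tau$ from at most $m/4$ bare counterexamples, and let $\pi:\{0,\dots,s\}\to\{0,1\}$. Then there is a test for sequences $(x_1,y_1),\dots,(x_m,y_m)$, running in time polynomial in $\tau,m,d,s$, with the following properties.

a) It accepts if some $f\in\mathcal F_{2,d,s}$ satisfies $y_i=\pi(f(x_i))$ for all $i$.

b) It accepts with probability at most $e^{-m/8}$ if the $y_i$ are fair bits that are independent of each other and of $x_1,\dots,x_m$.

**Proof of Lemma 3.** Run $A$ and scan the pairs in order. Call $i$ an error if $\pi(h(x_i))\ne y_i$ for the current hypothesis $h$. In this case give $x_i$ to $A$ as a counterexample. Reject if there are more than $m/4$ errors, or if $A$ fails to deliver a hypothesis within its time bound. Otherwise accept.

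In case a) each error satisfies $h(x_i)\ne f(x_i)$. So $A$ sees a legal learning process, and the test accepts. In case b) the current hypothesis depends only on earlier pairs. So each scanned pair is an error with conditional probability $\frac12$, and Hoeffding's inequality gives the bound. □

Put $d:=k\ell$, and encode a tuple $S$ as the concatenation $x_S$ of $k$ unit vectors of length $\ell$. Give position $e$ of block $i$ the weight $\lambda_i\sigma_e$, so that
$$w\cdot x_S=\sum_{i=1}^k\lambda_i\sigma_{S_i}.$$

For a general predicate take $\lambda_i:=2^{i-1}$ and $t_j:=j$ for $1\le j\le2^k-1$. Then the binary digits of $f(x_S)$ are the bits of $\sigma_S$. So $P(\sigma_S)=\pi(f(x_S))$ for a fixed map $\pi$.

For XOR-MAJ take $\lambda_i:=k_2+1$ for $i\le k_1$, and $\lambda_i:=1$ otherwise. Then $w\cdot x_S=(k_2+1)b_1+b_2$, where $b_1$ and $b_2$ count the ones in the two groups of bits. Choose
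$$t_j:=(k_2+1)(j-1)+\lfloor k_2/2\rfloor+1\qquad(1\le j\le k_1+1).$$
Then $f(x_S)=b_1+1$ if $b_2>k_2/2$, and $f(x_S)=b_1$ otherwise. So we can let $\pi$ be the parity.

If $s>s_P$, add thresholds that are never reached and extend $\pi$ arbitrarily. For large $\ell$ a learner with $o(d^c)$ counterexamples satisfies the assumption of Lemma 3 with $m=\lceil\ell^c\rceil$. The resulting test has advantage at least $1-e^{-m/8}$, which contradicts the security of $P$. □

If $s$ may grow polynomially, then a worst-case assumption suffices.

**Theorem 4.** If $\mathcal F_{2,d,s}$ can be learned from bare counterexamples in time polynomial in $d$ and $s$, then the lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.

**Proof.** Let $M$ be a prime with $\ell^2\le M\le2\ell^2$, and let $\sigma\in\mathbf Z_M^\ell$. Consider samples $(v,\,v\cdot\sigma+e)\in\mathbf Z_M^{\ell+1}$, where $v$ is uniform and $e$ is obtained by rounding a centered normal variable with standard deviation $M/(\ell\sqrt{2\pi})$. By Regev's theorem ([R], Theorem 1.1 and section 4), the conclusion follows if a polynomial time test distinguishes polynomially many such samples from uniform vectors, with constant advantage for every $\sigma$. With probability $1-o(1)$ all these samples have $|e|\le M/8$.

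For each given vector choose a fair bit $y$, add $y\lfloor M/2\rfloor$ to the last coordinate, and call the result $\xi$. Encode $\xi$ as the concatenation $x$ of $\ell+1$ unit vectors of length $M$. If the given vectors are uniform, then the pairs $(x,y)$ are as in case b) of Lemma 3.

Otherwise put $\sigma':=(-\sigma,1)$. Give position $b\in\mathbf Z_M$ of block $i$ the weight $b\sigma'_i\bmod M$, taken in $\{0,\dots,M-1\}$. Then
$$0\le w\cdot x<(\ell+1)M,\qquad w\cdot x\equiv e+y\lfloor M/2\rfloor\pmod M.$$
Take $s:=2(\ell+1)$ and $t_j:=(2j-1)M/4$. The value $f(x)$ is odd exactly if $w\cdot x\bmod M$ lies in $[M/4,3M/4)$. For $|e|\le M/8$ and large $\ell$ this holds exactly if $y=1$. So with probability $1-o(1)$ we are in case a), with $\pi$ the parity. Lemma 3 provides the required test. □

## 5. Deterministic Versus Randomized Prediction.

In on-line prediction with bandit feedback the environment fixes $f_T$ and then presents one input per trial. The learner predicts its value and is told whether the prediction was right. The input may depend on all earlier trials, but not on the coins of the current one.

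A deterministic predictor with error bound $T$ yields a learner that needs at most $T$ bare counterexamples. The hypothesis is the map from the next input to the next prediction, and each counterexample is presented as the next trial. Conversely one can always predict with the current hypothesis of a learner. Both simulations have polynomial overhead. Hence Theorems 1, 3 and 4 also hold for deterministic prediction.

For randomized prediction the exponent does not depend on $s$. The following algorithm is that of [BPSTWZ], with quadratic features and with CUT in place of the perceptron.

**Theorem 5.** There is a randomized predictor for $\mathcal G_{n,d,s}$ that makes $O(s^3d^3\log(sdn))$ errors in expectation and uses time polynomial in $d,s,\log n$ per trial.

**Proof.** With $a_1,\dots,a_s$ from Lemma 1 put
$$\rho_0:=-a_1,\qquad \rho_j:=-a_ja_{j+1}\ \ (0<j<s),\qquad \rho_s:=a_s.$$
Then $\rho_j(x)>0$ if $f_T(x)=j$, and $\rho_j(x)<0$ otherwise. For each $j$ run a copy of CUT whose vector is a polynomial $g_j$ of degree at most two. Here $N=O(d^2)$ and $L=O(sd\log(sdn))$. Let $\phi(x)$ be the vector of monomials of degree at most two.

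Case I. Some $g_j(x)$ is positive. Predict the least such $j$. If this is wrong, pass $-\phi(x)$ to copy $j$.

Case II. No $g_j(x)$ is positive. Predict a uniformly random $j$. If this is right, pass $\phi(x)$ to copy $j$.

All inputs to copy $j$ satisfy the conditions of the Fact, with the coefficients of $\rho_j$ as $v^*$. So the copies together receive at most $R=O(s^2d^3\log(sdn))$ inputs. Each error in case I produces an input. Each trial in case II produces one with conditional probability $1/(s+1)$. Hence the expected number of errors is at most $R+(s+1)R$. □

In [BPSTWZ], examples from $K$ classes in the unit ball are called "strongly separable with margin $\gamma$" if there are vectors $w_1,\dots,w_K$ with $\sum_j\|w_j\|^2\le1$ such that $w_j\cdot x\ge\gamma/2$ on class $j$ and $w_j\cdot x\le-\gamma/2$ on all other classes. This is the case in which they achieve $O(K/\gamma^2)$ expected errors.

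**Corollary.**

a) Assume (G), and let $s(d)\to\infty$ with $s(d)\le d$. Then $\mathcal F_{2,d,s(d)}$ has a polynomial time randomized predictor with polynomially many expected errors, but no deterministic one.

b) Assume (G′), and let $K$ be a large constant. Then no deterministic predictor that runs in time polynomial in the dimension, $1/\gamma$ and the number of trials makes $o(\gamma^{-\delta(K-2)})$ errors on all examples that are strongly separable with margin $\gamma$.

**Proof.** Part a) combines Theorems 3 and 5.

For b) use the XOR-MAJ gates from the proof of Theorem 3 with $k_1=K-2$, so that $s+1=K$. Form the $\rho_j$ from $a_j:=w\cdot x-t_j+\frac12$. Then $|\rho_j(x_S)|\ge\frac14$. Each $\rho_j$ is a linear function of $(1,x)\otimes(1,x)$ with a coefficient vector of norm $O(d)$, because the weights and thresholds are bounded by a constant. At $x_S$ this feature vector has the constant norm $k+1$. After scaling, these examples are strongly separable with a margin $\gamma=\Theta(1/d)$.

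The test of Lemma 3 presents only inputs of the form $x_S$. So a predictor as in b) would give a polynomial time test that contradicts the $\delta k_1$-security of the predicate. □

**Remark.** We leave open whether polynomial time deterministic prediction is possible for three arbitrary strongly separable classes. Theorem 1 settles the case where the separating affine functions can be scaled so that they are ordered on the whole domain.
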